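\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\I{\mathcal{I}}
\def\F{\mathcal{F}}
\def\1{\mathbf{1}}

\title{Stability of RVI Q-Learning without Balanced Updates:\\ A Characterization of the Reference Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
The stability theory of relative value iteration (RVI) Q-learning assumes that all components are updated at asymptotically equal effective rates. We determine exactly when this balance can be given up. With at least four state-action pairs, the algorithm is stable on all weakly communicating problems, under all update schemes of bounded imbalance, if and only if its reference function is asymptotically a positive multiple of $\theta\max_i x(i)+(1-\theta)\min_i x(i)$ for some $\theta\in[0,1]$. These functions also tolerate communication delays whose effect does not vanish. We further show that no positively homogeneous reference function guarantees convergence under bounded imbalance, or stability under full asynchrony.

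\section{Introduction}

RVI Q-learning, due to Abounadi, Bertsekas, and Borkar \cite{ABB01}, is a basic model-free method for average-reward Markov decision processes (MDPs). It maintains a vector $x\in\R^d$ with one entry per state-action pair. When pair $i$ yields a reward $R$ and a next state $S'$, its entry is changed by
\begin{equation}\label{eq-ql}
x(i)\leftarrow x(i)+\beta\big(R+\max_a x(S',a)-x(i)-f(x)\big).
\end{equation}
The scalar $f(x)$ estimates the optimal reward rate, and we call $f$ the \emph{reference function}. It may be a fixed entry of $x$, the mean entry, or the largest entry. Differential Q-learning \cite{WNS21} is the case where $f$ is a multiple of the sum of the entries, plus a constant.

The existing theory treats these choices alike. It rests on Borkar's conditions \cite{Bor98}, under which all components asymptotically receive the same total stepsize in each time window. Yu, Wan, and Sutton \cite{YWS23,YWS24} proved stability, meaning almost sure (a.s.) boundedness of the iterates, under these conditions by extending the method of Borkar and Meyn \cite{BoM00}. Convergence results for weakly communicating MDPs and semi-Markov decision processes (SMDPs) followed \cite{WYS24,YWS25}.

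Balance is a strong requirement. Under unequal visit frequencies it fails for a stepsize shared by all pairs, and also for visit-count stepsizes $\nu^{-a}$ with $a<1$. Discounted and stochastic shortest path Q-learning do not need it \cite{Tsi94,YuB13}. As noted in \cite[Rem.~1(d)]{YWS23}, however, those analyses do not carry over to \eqref{eq-ql}.

We replace balance by \emph{bounded imbalance}: the components may be updated at unequal and changing rates, but none may be neglected for arbitrarily long. Our main result is that stability then depends on $f$ in a rigid way. For $d\ge4$, the algorithm is stable for all weakly communicating problems and all such schemes if and only if the scaling limit of $f$ is a positive multiple of
\begin{equation}\label{eq-H}
H_\theta(x):=\theta\max_i x(i)+(1-\theta)\min_i x(i)\qquad\text{for some }\theta\in[0,1].
\end{equation}
In decision theory, $H_\theta$ is known as the Hurwicz criterion \cite{Mil54}. Thus the maximum, the minimum, the midrange, and log-sum-exp are stable with any positive multiplier. A fixed entry, the mean, the median, and the reference function of Differential Q-learning can all be destabilized, however small the multiplier.

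The closest earlier results concern linear policy evaluation with a shared stepsize and fixed sampling frequencies. Blaser, Wang, and Zhang \cite{BWZ26} prove convergence of differential temporal-difference learning on-policy, and off-policy under further conditions such as a sufficiently small multiplier. Antrobius and Zhang \cite{AnZ26} give an example in which the associated ODE is unstable. Chen and Nanda \cite{ChN25} use the midrange for a different purpose, subtracting it from all entries at once under a span-contraction assumption. Stability under delays is proved in \cite{Bha11,RRK23} when their effect is asymptotically negligible, and delays are left for future work in \cite{YWS23,YWS24}. Our stability theorem permits delays proportional to $n$ when stepsizes are of order $1/n$.

Section~\ref{sec-frame} gives the framework and the results. Section~\ref{sec-stab} proves stability for the functions \eqref{eq-H}, and Section~\ref{sec-instab} proves instability for all others. Section~\ref{sec-disc} discusses what remains open. The Appendix treats convergence and full asynchrony.

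\section{Algorithmic Framework, Main Results, and Preliminary Analysis}\label{sec-frame}

Let $\I=\{1,\dots,d\}$ index the state-action pairs of a finite MDP or SMDP, whose action sets may depend on the state. Pair $i$ has transition probabilities $P_{is}$, expected reward $r_i$, and expected holding time $\ell_i>0$, with $\ell_i=1$ in an MDP. The model is \emph{weakly communicating} if it has a closed class $\mathcal C$ of states, each reachable from every other under some policy, and all remaining states are transient under every stationary policy. It is \emph{communicating} if $\mathcal C$ contains all states. An MDP with one action per state is called a \emph{chain}.

We write $\|\cdot\|$ for the maximum norm, $\1_X$ for the indicator vector of $X\subset\I$, and $\1=\1_\I$. Put
\[
h_i(x):=\frac1{\ell_i}\Big(r_i+\sum_sP_{is}\max_a x(s,a)-x(i)\Big)-f(x).
\]
We study the iteration
\begin{equation}\label{eq-alg}
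x_{n+1}(i)=x_n(i)+\beta_{n,i}\big(h_i(x_n^i)+M_{n+1}(i)+\epsilon_{n+1}(i)\big),\qquad i\in\I.
\end{equation}
Here $\beta_{n,i}\ge0$, with $\beta_{n,i}=0$ if $i$ is not updated. The vector $x_n^i$ is the possibly outdated view available to component $i$:
\[
x_n^i(j)=x_{\tau_{ij}(n)}(j),\qquad 0\le\tau_{ij}(n)\le n,\qquad \tau_{ii}(n)=n.
\]
All variables indexed by $n$ are measurable with respect to $\F_n$, for a filtration $\{\F_n\}$. Define
\[
\bar\beta_n:=\sum_i\beta_{n,i},\qquad t(n):=\sum_{k<n}\bar\beta_k,\qquad G_n:=1+\max_{k\le n}\|x_k\|,
\]
and assume $\bar\beta_n>0$. We call $t(n)$ the ODE-time of iteration $n$.

\begin{assumption}[Conditions on the reference function]\label{as-f}
The function $f$ is Lipschitz continuous. For some $u>0$, $f(x+c\1)=f(x)+cu$ for all $x\in\R^d$ and $c\in\R$. The limit $f_\infty(x):=\lim_{c\to\infty}f(cx)/c$ exists for all $x$.
\end{assumption}

\begin{assumption}[Conditions on the noise]\label{as-n}
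Almost surely, $\E[M_{n+1}\mid\F_n]=0$ and $\E[\|M_{n+1}\|^2\mid\F_n]\le KG_n^2$ for a constant $K$, and $\|\epsilon_{n+1}\|/G_n\to0$.
\end{assumption}

\begin{assumption}[Conditions on stepsizes and asynchrony]\label{as-s}
Almost surely, there is a finite $T$, which may depend on the sample path, such that:
\begin{enumerate}
\item[\rm(i)] $\sum_n\bar\beta_n=\infty$ and $\sum_n\bar\beta_n^2<\infty$;
\item[\rm(ii)] (bounded imbalance) $\sum_{k=m}^{n-1}\beta_{k,i}\ge1$ for all $i$ whenever $t(n)-t(m)\ge T$;
\item[\rm(iii)] $t(n)-t(\tau_{ij}(n))\le T$ for all $i,j,n$.
\end{enumerate}
\end{assumption}

\begin{remark}[About the conditions]\label{rmk-cond}\hfill\\
(a) The function $f_\infty$ is positively homogeneous and satisfies Assumption~\ref{as-f} with the same $u$. By the Lipschitz property, $\sup_{\|x\|\le G}|f(x)-f_\infty(x)|=o(G)$ as $G\to\infty$. We write $h_\infty$ for $h$ with $r=0$ and with $f_\infty$ in place of $f$.\\[2pt]
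(b) Assumption~\ref{as-n} includes the noise conditions of \cite{YWS23}, where $\epsilon_n$ accounts for estimated holding times. It holds for \eqref{eq-ql} when rewards have finite variances.\\[2pt]
(c) Under the conditions of \cite{YWS23}, each component receives a limiting share $1/d$ of the ODE-time in every window \cite[Lem.~4]{YWS23}. Assumption~\ref{as-s}(ii) only asks that the shares stay away from zero in long windows. They need not agree or converge, and they may depend on the iterates.
\end{remark}

\subsection{Stability and Instability Theorems}

\begin{theorem}[Stability]\label{thm-1}
Let the model be weakly communicating, and let Assumptions~\ref{as-f}--\ref{as-s} hold with $f_\infty=uH_\theta$ for some $\theta\in[0,1]$. Then $\{x_n\}$ is bounded a.s.
\end{theorem}

The converse uses neither delays nor artificial noise. Let $\alpha_n>0$ satisfy $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$. When \eqref{eq-ql} updates one pair per iteration, the \emph{global clock} uses the stepsize $\alpha_{n_0+n}$ at iteration $n$. \emph{Local clocks} use $\alpha_{n_0+\nu}$, where $\nu$ counts the earlier updates of that pair. The offset $n_0$ is a fixed integer.

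\begin{theorem}[Instability]\label{thm-2}
Let $d\ge4$, let Assumption~\ref{as-f} hold, and suppose $f_\infty\ne uH_\theta$ for every $\theta\in[0,1]$. Then there is an irreducible chain on $d$ states, with zero rewards, that has the following property. For either clock and any $\zeta>0$, one can choose $n_0$, $x_0$, and an adapted update order satisfying Assumption~\ref{as-s}, without delays, so that \eqref{eq-ql} gives $\|x_n\|\to\infty$ with probability at least $1-\zeta$.
\end{theorem}

Together, the two theorems give the characterization announced in the introduction. The next theorem shows that Theorem~\ref{thm-1} cannot be strengthened to convergence, and that bounded imbalance cannot be omitted.

\begin{theorem}[Limits of any reference function]\label{thm-3}
Let $d\ge4$, and let Assumption~\ref{as-f} hold with $f=f_\infty$. Each of the following occurs with positive probability for \eqref{eq-ql}, without delays, on some weakly communicating chain.
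\begin{enumerate}
\item[\rm(i)] The iterates fail to converge, although Assumption~\ref{as-s} holds.
\item[\rm(ii)] The iterates are unbounded, although $\sum_n\beta_{n,i}=\infty$ and $\sum_n\beta_{n,i}^2<\infty$ for all $i$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm-1} applies to online learning with iterate-dependent exploration, such as the $\varepsilon$-greedy rule.

\begin{cor}\label{cor-1}
Run \eqref{eq-ql} along one trajectory of a communicating MDP with finite reward variances. Suppose every available action always has conditional probability at least some $\varepsilon>0$. Use either clock with $\alpha_n=c/(n+1)^a$, $c>0$, $a\in(1/2,1]$. If Assumption~\ref{as-f} holds with $f_\infty=uH_\theta$, then $\{x_n\}$ is bounded a.s.
\end{cor}

\begin{proof}
Let $N$ be the number of states, and divide time into blocks of $N$ steps. For some $q>0$, each pair $i$ is visited in each block with conditional probability at least $q$. Center the indicators of these visits and weight them by the smallest global-clock stepsize of the block. This gives an $L^2$-bounded martingale. Hence, for the global clock, a.s.
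\[
\sum_{k=m}^{n-1}\beta_{k,i}\ge \frac qN\big(t(n)-t(m)\big)-O(1)\qquad\text{uniformly in }m\le n,
\]
which gives Assumption~\ref{as-s}. By the martingale strong law, the visit count of $i$ is eventually at least $qn/(2N)$. Local-clock stepsizes are therefore within a constant factor of the global ones, and Assumption~\ref{as-s} holds for them too.
\end{proof}

\subsection{Preliminary Analysis}

We control the noise by dividing it by the running maximum $G_n$. This is a form of the rescaling used by Tsitsiklis \cite{Tsi94}, and it allows us to work with a random ODE-time.

\begin{lemma}\label{lem-noise}
Under Assumptions~\ref{as-n} and~\ref{as-s}(i), almost surely, for every $W<\infty$ and $i\in\I$,
\[
\max\Big|\sum_{k=m}^{m'-1}\beta_{k,i}\big(M_{k+1}(i)+\epsilon_{k+1}(i)\big)\Big|=o(G_n)\qquad\text{as }n\to\infty,
\]
where the maximum is over $m\le m'\le n$ with $t(n)-t(m)\le W$.
\end{lemma}

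\begin{proof}
The conditional variances of the martingale differences $\beta_{k,i}M_{k+1}(i)/G_k$ sum to at most $K\sum_k\bar\beta_k^2<\infty$. Their series thus converges a.s., and its tails $\xi_k$ tend to zero. Since $G_k$ is nondecreasing, summation by parts gives
\[
\Big|\sum_{k=m}^{m'-1}\beta_{k,i}M_{k+1}(i)\Big|=\Big|\sum_{k=m}^{m'-1}G_k(\xi_k-\xi_{k+1})\Big|\le2G_n\sup_{k\ge m}|\xi_k|.
\]
The terms $\epsilon_{k+1}$ contribute at most $WG_n\sup_{k\ge m}\|\epsilon_{k+1}\|/G_k$. The smallest admissible $m$ tends to infinity with $n$, so both bounds are $o(G_n)$.
\end{proof}

\section{Stability Analysis}\label{sec-stab}

In this section we prove Theorem~\ref{thm-1} by contradiction. Fix a sample path on which Assumption~\ref{as-s} and Lemma~\ref{lem-noise} hold, and suppose $G_n\to\infty$. We look backward from the times at which the iterates set new records, and apply a maximum principle to the limiting paths. The last step resembles the analysis of nonexpansive asynchronous iterations in \cite{TBT90}, although $x\mapsto x+h(x)$ need not be nonexpansive.

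\subsection{Scaling Limits of the Past Trajectory}

Let $\hat x_n$ and $\check x_n$ be the largest and smallest of the numbers $x_k(i)$ with $k\le n$ and $i\in\I$. Let $\bar x(\cdot)$ be the linear interpolation with $\bar x(t(k))=x_k$, and put $y^n(t):=\bar x(t(n)+t)/G_n$ for $-t(n)\le t\le0$. For a continuous function $p$, write $\underline p(t):=\min_{t-T\le t'\le t}p(t')$.

\begin{lemma}\label{lem-limit}
Every sequence of indices tending to infinity has a subsequence along which $\hat x_n/G_n\to\hat y$, $\check x_n/G_n\to\check y$, and $y^n\to y$ locally uniformly on $(-\infty,0]$, with $y$ Lipschitz. Put
\[
p_i:=\hat y-y_i\ge0,\qquad q_i:=y_i-\check y\ge0,\qquad \varphi:=\theta\hat y+(1-\theta)\check y.
\]
There are measurable functions $\lambda_i$ with values in $[0,1]$, having integral at least $1$ over every interval of length $T+1$, such that almost everywhere
\begin{equation}\label{eq-ineq}
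\dot p_i\ge\lambda_i\,(u\varphi+A_i-Cp_i),\qquad \dot q_i\ge\lambda_i\,(-u\varphi+B_i-Cq_i).
\end{equation}
Here $C=u+\max_i\ell_i^{-1}$ and
\begin{align*}
A_i&=\ell_i^{-1}\sum_sP_{is}\min_a\underline p_{(s,a)}+u(1-\theta)\min_j\underline q_j,\\
B_i&=\ell_i^{-1}\sum_sP_{is}\max_a\underline q_{(s,a)}+u\theta\min_j\underline p_j.
\end{align*}
\end{lemma}

\begin{proof}
When $t(n)+t\in[t(k),t(k+1))$, set $\lambda_i^n(t)=\beta_{k,i}/\bar\beta_k$ and $z^{n,i}(t)=x_k^i/G_n$. By Lemma~\ref{lem-noise} and Remark~\ref{rmk-cond}(a), uniformly on bounded intervals,
\begin{equation}\label{eq-int}
y_i^n(t'')-y_i^n(t')=\int_{t'}^{t''}\lambda_i^n(t)\,h_{\infty,i}\big(z^{n,i}(t)\big)\,dt+o(1).
\end{equation}
The integrands are uniformly bounded. So along a subsequence the stated limits exist, and $\lambda_i^n\to\lambda_i$ weakly in $L^2$ on bounded intervals. The lower bound on the integrals of $\lambda_i$ follows from Assumption~\ref{as-s}(ii) and $\bar\beta_k\to0$.

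Write $z=z^{n,i}(t)$. By Assumption~\ref{as-s}(iii) and $\tau_{ii}(k)=k$, the following relations hold up to errors that vanish locally uniformly:
\[
\check y+\underline q_j(t)\le z(j)\le\hat y-\underline p_j(t)\quad(j\in\I),\qquad z(i)=y_i(t).
\]
Since $\min_jz(j)\le z(i)\le\max_jz(j)$, they give, up to the same errors,
\[
\varphi-\theta p_i+(1-\theta)\min_j\underline q_j\ \le\ H_\theta(z)\ \le\ \varphi+(1-\theta)q_i-\theta\min_j\underline p_j.
\]
They also give
\[
\max_a\underline q_{(s,a)}-q_i\ \le\ \max_az(s,a)-z(i)\ \le\ p_i-\min_a\underline p_{(s,a)}.
\]
Consequently $-h_{\infty,i}(z)\ge u\varphi+A_i-Cp_i-o(1)$ and $h_{\infty,i}(z)\ge-u\varphi+B_i-Cq_i-o(1)$. Inserting these bounds in \eqref{eq-int} and using weak convergence yields the integral form of \eqref{eq-ineq}.
\end{proof}

\subsection{A Maximum Principle and Proof Completion}

\begin{proof}[Proof of Theorem~\ref{thm-1}]
Call $n$ an upper record if $\hat x_n>\hat x_{n-1}$, and a lower record if $\check x_n<\check x_{n-1}$. A limit taken along upper records has $p_i(0)=0$ for some $i$. One taken along lower records has $q_i(0)=0$ for some $i$.

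We first show that $\varphi=0$ for every limit. If $\varphi>0$, then \eqref{eq-ineq} and $A_i\ge0$ force $p_i(0)>0$ for all $i$. Hence $\theta\hat x_n+(1-\theta)\check x_n\le o(G_n)$ along upper records. The left side can increase only at upper records, and $G_n\uparrow\infty$, so this bound holds for all $n$. Lower records give the opposite bound.

Every limit also has $\max(|\hat y|,|\check y|)=1$. Together with $\varphi=0$, this implies
\[
\hat y>\check y,\qquad \hat y=(1-\theta)(\hat y-\check y),\qquad \check y=-\theta(\hat y-\check y).
\]
If $\theta<1$, there are therefore infinitely many upper records, and we fix a limit along them. If $\theta=1$, there are infinitely many lower records, and we fix a limit along those.

By \eqref{eq-ineq}, once $p_i$ or $q_i$ is positive it stays positive. The sets $\{i:p_i(t)=0\}$ and $\{i:q_i(t)=0\}$ thus grow as $t$ decreases. On some half-line $t\le t_0$ they equal fixed sets $\mathcal P$ and $\mathcal Q$. There $\underline p_j$ vanishes exactly for $j\in\mathcal P$, and $\underline q_j$ exactly for $j\in\mathcal Q$.

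Each $\lambda_i$ is positive on a subset of this half-line of positive measure. On that subset, \eqref{eq-ineq} gives $A_i=0$ a.e.\ if $i\in\mathcal P$, and $B_i=0$ a.e.\ if $i\in\mathcal Q$. We obtain:
\begin{itemize}
\item If $i\in\mathcal P$, every successor state of $i$ has \emph{some} action in $\mathcal P$. If in addition $\theta<1$, then $\mathcal Q\ne\emptyset$.
\item If $i\in\mathcal Q$, every successor state of $i$ has \emph{all} its actions in $\mathcal Q$. If in addition $\theta>0$, then $\mathcal P\ne\emptyset$.
\end{itemize}
By our choice of the limit, both $\mathcal P$ and $\mathcal Q$ are nonempty.

The states with some action in $\mathcal P$ form a nonempty set that is closed under a stationary policy. This set contains a recurrent state of that policy, so it meets $\mathcal C$. The states with all actions in $\mathcal Q$ form a nonempty set that is closed under every policy. This set meets $\mathcal C$ for the same reason, and hence contains $\mathcal C$. Some pair therefore lies in $\mathcal P\cap\mathcal Q$, which gives $\hat y=\check y$, a contradiction.
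\end{proof}

\section{Instability Analysis}\label{sec-instab}

We now prove Theorem~\ref{thm-2}. Throughout this section the model is a chain with transition matrix $P$ and zero rewards, so that $h_\infty(x)=Px-x-f_\infty(x)\1$. We first reduce the problem to finding a deterministic path to infinity. We then construct such paths for nonmonotone and for monotone $f_\infty$.

\subsection{From Escape Routes to Divergence}

Let $L\ge1$ be a Lipschitz constant of $h_\infty$. An \emph{escape route} is a sequence of nonzero vectors $z_k$ for which there are $\omega\in(0,1]$ and $C<\infty$ such that, for all $k$:
\begin{enumerate}
\item[(R1)] if $z_{k+1}(i)\ne z_k(i)$, then $h_{\infty,i}(z_k)$ has the sign of $z_{k+1}(i)-z_k(i)$ and modulus at least $\omega\|z_k\|$;
\item[(R2)] $\|z_{k+1}-z_k\|\le\rho\|z_k\|$, where $\rho:=\omega/(16L)$;
\item[(R3)] $\sum_{l\le k}\|z_l\|\le C\|z_k\|$.
\end{enumerate}
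By (R3), the partial sums grow geometrically, so $\|z_k\|\to\infty$.

Call a polygonal path \emph{strict} for a vector field if, on each closed segment, every coordinate that changes has a nonzero drift of the same sign as the change. A strict path for $h_\infty$ from $z$ to $bz$, with $z\ne0$ and $b>1$, gives an escape route: subdivide it finely and concatenate its multiples by $1,b,b^2,\dots$.

\begin{lemma}\label{lem-track}
An irreducible chain with an escape route has the property stated in Theorem~\ref{thm-2}.
\end{lemma}

\begin{proof}
Let $\mathcal B_k$ be the ball of radius $4\rho\|z_k\|$ about $z_k$. Multiply the route by a large constant. By Remark~\ref{rmk-cond}(a), each coordinate that moves at step $k$ then has a drift $h_i$ of the required sign and of modulus at least $\omega\|z_k\|/2$ throughout $\mathcal B_k$. On $\mathcal B_k$ we also have $|h_i|+|M_{n+1}(i)|\le C_0\|z_k\|$ for a constant $C_0\ge1$.

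Start at $x_0=z_0$, and fix $\varepsilon>0$ with $2C_0C\varepsilon\le\rho$. The schedule runs in stages, and in stage $k$ each coordinate $i$ gets one turn of two parts.
\begin{enumerate}
\item Update $i$ until the stepsizes used in this turn sum to at least $\varepsilon$.
\item If $z_{k+1}(i)\ne z_k(i)$, continue until $x(i)$ has reached or passed $z_{k+1}(i)$ in the direction of the route. Stop in any case once the stepsizes of the turn sum to at least $1$.
\end{enumerate}
Take $n_0$ so large that all stepsizes are at most $\varepsilon$. Every turn then lasts between $\varepsilon$ and $2$ units of ODE-time, so Assumption~\ref{as-s} holds on every sample path.

Sum the terms $\beta_{n,i}M_{n+1}(i)/\|z_k\|$ over the iterations with $x_n\in\mathcal B_k$, where $k$ and $i$ denote the current stage and coordinate. This is a martingale of variance at most $dC_0^2\sum_{m\ge n_0}\alpha_m^2$. For large $n_0$, Kolmogorov's inequality keeps it in $[-\varepsilon/2,\varepsilon/2]$ with probability at least $1-\zeta$. On this event we show by induction that, at the start of stage $k$,
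\begin{equation}\label{eq-err}
\|x-z_k\|\le2C_0\varepsilon\sum_{l<k}\|z_l\|\le\rho\|z_k\|,
\end{equation}
and that $x$ stays in $\mathcal B_k$ during the stage.

The first part of a turn moves $x(i)$ by at most $2C_0\varepsilon\|z_k\|$. If the second part is empty, $x(i)$ is no farther from $z_{k+1}(i)$ than from $z_k(i)$. Otherwise the remaining distance is at most $3\rho\|z_k\|$. The drift reduces it at rate at least $\omega\|z_k\|/2$, while the noise sets it back by at most $\varepsilon\|z_k\|$. So $x$ stays in $\mathcal B_k$, and the target is reached within ODE-time $2\varepsilon+2(3\rho+\varepsilon)/\omega<1$, with overshoot at most $C_0\varepsilon\|z_k\|$. In both cases \eqref{eq-err} follows for $k+1$. Hence $\|x_n\|\to\infty$ on this event.
\end{proof}

\subsection{Nonmonotone Reference Functions}

A function is \emph{monotone} if it is nondecreasing in every coordinate.

\begin{lemma}\label{lem-nonmon}
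If $f_\infty$ is not monotone, some irreducible chain has an escape route.
\end{lemma}

\begin{proof}
A Lipschitz function whose partial derivatives are a.e.\ nonnegative is monotone. So $f_\infty$ is differentiable at some point $z$ with distinct coordinates, with a gradient $w$ that has $w_j<0$ for some $j$. After translating along $\1$, we may assume $f_\infty(z)=0$. Then $w\cdot\1=u$, and $w\cdot z=0$ by homogeneity. Let $i^+$ and $i^-$ index the largest and smallest coordinates of $z$, and call the other indices interior.

Suppose first that $w_i=0$ for all interior $i$. Then $w_{i^+}$ and $w_{i^-}$ have opposite signs, and $w\cdot z=0$ forces all coordinates of $z$ to have one strict sign. Say they are positive, the other case being symmetric. For small $c>0$, the vector $z'=z-c\1$ is positive and $f_\infty(z')<0$. If $P$ is close to the identity, the segment from $z'$ to $2z'$ is strict, and we are done.

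Otherwise choose an interior $i$ with $w_i\ne0$, as follows. If some interior weight is negative, let $i=j$ be its index. If not, then $w_i>0$ and $j\in\{i^+,i^-\}$. Write $z(i)=az(i^+)+(1-a)z(i^-)$ with $a\in(0,1)$, and put
\[
\psi(y):=ay(i^+)+(1-a)y(i^-)-y(i).
\]
Then $\psi(z)=\psi(\1)=0$. In both cases $w_i\psi(e_j)>0$, where $e_j$ is the $j$th unit vector.

For small $\kappa>0$, let $P$ be the stochastic matrix with $Py-y=\kappa\psi(y)e_i$. Then $h_\infty(z)=0$, and the derivative of $h_\infty$ at $z$ is
\[
J(y)=\kappa\psi(y)e_i-(w\cdot y)\1,\qquad\text{with }J(z)=0.
\]
Let $\delta=\kappa|\psi(e_j)|$ and $y_0=e_j+u^{-1}(|w_j|-2\delta)\1$, so that $w\cdot y_0=-2\delta$. With a small $\varepsilon>0$, make four moves from $y_0$.
\begin{enumerate}
\item Raise a coordinate of positive weight until $w\cdot y=-\delta/2$.
\item Move coordinate $i$ in the direction of the sign of $\psi(e_j)$ until $w\cdot y=\delta/2$.
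\item Lower coordinate $j$ by $2$.
\item Move in a straight line to $-y_0+\varepsilon z$.
\end{enumerate}
We check that this path is strict for $J$. The first two moves have length $O(\kappa)$, so along them $\kappa\psi(y)$ has the sign of $\psi(e_j)$ and modulus $\delta(1+O(\kappa))$. This makes the second move strict. The first is strict because $w\cdot y<0$ and because, if it uses coordinate $i$, then $\psi(e_j)>0$. In the third move $J_j$ starts negative and decreases, provided $\kappa<|w_j|$. The fourth move has displacement $-2u^{-1}|w_j|\1+O(\kappa+\varepsilon)$, so it lowers every coordinate. Along it $w\cdot y\ge2\delta>\kappa|\psi(y)|$, so all coordinates of $J$ are negative.

Now repeat the four moves with opposite signs, again adding $\varepsilon z$ in the last one. We obtain a path $\Gamma$ from $y_0$ to $y_0+2\varepsilon z$ that is strict for $J$. For small $r>0$, the path $z+r\Gamma$ is strict for $h_\infty$. It ends within $O(r^2)$ of $(1+2\varepsilon r)(z+ry_0)$. Its last segment changes every coordinate by an amount of order $r$, so we can move the endpoint there without losing strictness. Strictness also survives replacing $P$ by a nearby stochastic matrix with positive entries.
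\end{proof}

\subsection{Monotone Reference Functions and Rotating Waves}

Assume now that $g:=f_\infty/u$ is monotone. Then $g(x+c\1)=g(x)+c$ and $\min_ix(i)\le g(x)\le\max_ix(i)$, and $g$ is $1$-Lipschitz. Put $v(X):=g(\1_X)$.

Consider a partition of $\I$ into three nonempty blocks. For distinct blocks $X$ and $Y$, define the \emph{edge}
\[
\gamma_{XY}(t):=g(\1_X+t\1_Y),\qquad t\in[0,1].
\]
It is nondecreasing and runs from $v(X)$ to $v(X\cup Y)$. Since $t\1_{X\cup Y}\le\1_X+t\1_Y\le t\1+(1-t)\1_X$, every edge satisfies
\begin{equation}\label{eq-edge}
t\gamma(1)\le\gamma(t)\le t+(1-t)\gamma(0).
\end{equation}
In particular, a nonconstant edge has $0<\gamma(t)<1$ for $t\in(0,1)$. For such $t$, and with $\gamma=\gamma_{XY}$, define
\[
R_{XY}(t):=\frac{\gamma(1)}{\gamma(t)}\cdot\frac{1-\gamma(t)}{1-\gamma(0)}\quad\text{if $\gamma$ is nonconstant},\qquad R_{XY}(t):=1\quad\text{otherwise}.
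\]
This is a positive, continuous, nonincreasing function.

We will send a high value and a low value around the three blocks, as in the classical examples of nonconvergent asynchronous averaging \cite[Chap.~7]{BeT89}. Without $f$, the distance between the two values is preserved. With $f$, it changes by the factors $R_{XY}$.

\begin{lemma}\label{lem-wave}
Label the blocks $X_1,X_2,X_3$, with indices taken modulo $3$. Let $t_1,t_2,t_3\in(0,1)$ satisfy $\prod_kt_k/(1-t_k)=1$. If
\[
\Lambda:=\prod_{k=1}^3\frac{R_{X_{k-1}X_k}(t_k)}{R_{X_{k+1}X_k}(1-t_k)}>1,
\]
then some irreducible chain has an escape route.
\end{lemma}

\begin{proof}
The product condition lets us choose $\kappa_k>0$ with $t_k=\kappa_{k-1}/(\kappa_{k-1}+\kappa_k)$. For small $\eta>0$, let each state of $X_k$ jump to a uniformly chosen state of $X_{k+1}$ with probability $u\eta\kappa_k$, and stay put otherwise. This chain is irreducible. If $x$ has the value $x_k$ on each block $X_k$, then $h_\infty(x)$ has the value
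\[
u\big(\eta D_k-g(x)\big)\ \text{ on }X_k,\qquad\text{where }D_k:=\kappa_k(x_{k+1}-x_k).
\]
All asymptotic notation below refers to $\eta\to0$.

\smallskip\noindent\emph{A falling block.}
Write $(a,b,c)=(k-1,k,k+1)$ and $\gamma=\gamma_{X_aX_b}$. Start from $x_a=x_b=x_c+1$ with $g(x)=o(1)$. We move $x_b$ from the top value to the bottom value. Let $s=x_a-x_c$ be the span and $t=(x_b-x_c)/s$. Then
\begin{equation}\label{eq-level}
x_c=g(x)-s\gamma(t),\qquad x_a=g(x)+s(1-\gamma(t)),
\end{equation}
and $D_a-D_b=(\kappa_a+\kappa_b)s(t-t_k)$. Use steps of length $\eta^3$, shortening the last one if necessary, in two phases.
\begin{enumerate}
\item While $t>t_k+\sqrt\eta$: raise $x_a$ if $\eta D_a-g\ge\eta^2$, and lower $x_b$ otherwise.
\item Then, while $x_b>x_c$: lower $x_b$ if $\eta D_b-g\le-\eta^2$, and raise $x_c$ otherwise.
\end{enumerate}
In the first phase $1\le s\le1/t_k$. In the second, $s\ge x_a-x_b\ge1-t_k-o(1)$. Both phases therefore end after $O(\eta^{-3})$ steps.

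Each step agrees in sign with a drift of modulus at least $u\eta^2$. For the alternatives marked ``otherwise,'' this follows from $\eta(D_a-D_b)>2\eta^2$ in the first phase and from $\eta(D_c-D_b)>2\eta^2$ in the second. A block is thus raised only when $g\le O(\eta)$ and lowered only when $g\ge-O(\eta)$. Since $g$ is monotone, throughout the fall
\begin{equation}\label{eq-gsmall}
|g|\le\max\{|g_{\rm initial}|,\,O(\eta)\}.
\end{equation}

Let $s_1$ and $s_2$ be the spans at the ends of the two phases. We claim that
\begin{equation}\label{eq-gain}
s_2\ge R_{X_aX_b}(t_k)-o(1).
\end{equation}
The first phase fixes $x_c$ and the second fixes $x_a$. By \eqref{eq-level} and \eqref{eq-gsmall},
\[
s_1\gamma(t_k)=\gamma(1)+o(1),\qquad s_2(1-\gamma(0))=s_1(1-\gamma(t_k))+o(1).
\]
This proves \eqref{eq-gain} if $\gamma$ is nonconstant. If $\gamma$ is a constant less than $1$, use the second equation and $s_1\ge1$.

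If $\gamma\equiv1$, then $g=x_a$. Before $x_b$ first moves, $x_a$ is raised by only $o(1)$. At that first move, therefore, $D_a=o(1)$ and $g>\eta D_a-\eta^2=-o(\eta)$. From then on $g$ does not decrease. So $x_c$ is raised only when $D_b\ge-o(1)$, that is, when $x_b-x_c=o(1)$. Hence $s_2\ge s_1-o(1)$, and \eqref{eq-gain} holds in this case as well.

\smallskip\noindent\emph{A rising block.}
If instead $x_a=x_b=x_c-1$, apply the same construction to $-x$ and the function $x\mapsto-g(-x)$. The relevant edge becomes $t\mapsto1-\gamma_{X_cX_b}(1-t)$. So $x_b$ rises from the bottom value to the top value, and the span is multiplied by at least $1/R_{X_cX_b}(1-t_k)-o(1)$.

\smallskip\noindent\emph{The route.}
By homogeneity, both constructions apply at any span. A fall of block $k$ ends in the starting position for a rise of block $k+1$, and a rise of block $k$ ends in the starting position for a fall of block $k+1$. After six such moves, each block has fallen once and risen once, and the original pattern has returned. The span has been multiplied by at least $\Lambda-o(1)$.

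Start this circuit at span $s_0$ with $|g|\le\sqrt\eta\,s_0$. During the circuit the span stays between fixed multiples of $s_0$. By \eqref{eq-gsmall}, the bound on $|g|$ persists for small $\eta$, so $\|x\|$ also stays between fixed multiples of $s_0$. The circuit can therefore be repeated indefinitely, each time with a gain of at least $(1+\Lambda)/2$.

The drifts along the resulting sequence are at least a constant times $\eta^2\|x\|$, while the steps are $O(\eta^3)\|x\|$ and we may take $L=2+u$. This gives (R1) and (R2) for small $\eta$. Each circuit has a bounded number of steps, which gives (R3).
\end{proof}

Reversing the direction of the wave turns losses into gains. Stability therefore requires an identity, and not just an inequality.

\begin{lemma}\label{lem-eq}
Suppose no irreducible chain has an escape route. Then every partition into three blocks has a number $\mu\ge0$ such that, for each ordering $(X,Y,Z)$ of its blocks,
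\begin{equation}\label{eq-slope}
\ln R_{XY}(t)-\ln R_{ZY}(1-t)=\mathrm{const}-\mu\ln\frac t{1-t},\qquad t\in(0,1).
\end{equation}
If $\mu=0$, all six edges are constant. If $\mu>0$, every ordering satisfies
\begin{equation}\label{eq-alt}
v(X)=0<v(X\cup Y)\qquad\text{or}\qquad v(Z)<1=v(Y\cup Z).
\end{equation}
\end{lemma}

\begin{proof}
Reverse the cyclic order of the blocks and replace the number $t_k$ attached to each block by $1-t_k$. This preserves the product condition and replaces $\Lambda$ by $1/\Lambda$. So Lemma~\ref{lem-wave} forces $\Lambda=1$.

Let $L_k(\sigma_k)$ be the logarithm of the $k$th factor of $\Lambda$, as a function of $\sigma_k=\ln(t_k/(1-t_k))$. Then
\[
L_1(\sigma)+L_2(\sigma')+L_3(-\sigma-\sigma')=0\qquad\text{for all }\sigma,\sigma'\in\R.
\]
Setting one variable at a time to zero shows that the functions $L_k-L_k(0)$ are all the same additive function. It is continuous, hence linear. This gives \eqref{eq-slope} for three orderings, and the substitution $t\mapsto1-t$ gives the other three.

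The left side of \eqref{eq-slope} is a sum of two nonincreasing functions. So $\mu\ge0$, and $\mu=0$ forces both edges to be constant. If $\mu>0$, let $t\to0$. Then $R_{XY}(t)\to\infty$ or $R_{ZY}(1-t)\to0$, and these are the two cases of \eqref{eq-alt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-2}]
Suppose no irreducible chain has an escape route. By Lemma~\ref{lem-track}, it suffices to show that $g=H_\theta$ for some $\theta$. By Lemma~\ref{lem-nonmon}, $g$ is monotone, so Lemma~\ref{lem-eq} applies.

Suppose some partition $(A,B,C)$ has $\mu>0$. Since $d\ge4$, we may assume that $A$ splits into two nonempty sets $A_1$ and $A_2$. By \eqref{eq-alt}, $v(A)=0$ or $v(B\cup C)=1$. Now consider the partition $(A_1,A_2,B\cup C)$. If its edges are constant, then $v(A)=v(B\cup C)$. If not, \eqref{eq-alt} gives $v(B\cup C)=0$ or $v(A)=1$. In every case,
\[
v(A)=v(B\cup C)\in\{0,1\}.
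\]
We claim that $v(B)=v(C)=0$ and $v(A\cup B)=v(A\cup C)=1$. If the common value above is $0$, monotonicity gives the first pair of equalities. Then \eqref{eq-alt}, for the orderings $(B,C,A)$ and $(C,B,A)$, gives the second pair. If the common value is $1$, monotonicity gives the second pair, and the same two orderings give the first.

By \eqref{eq-edge}, an edge running from $0$ to $1$ is $\gamma(t)=t$, and its function $R$ is $(1-t)/t$. Both $\gamma_{BA}$ and $\gamma_{CA}$ are of this kind, so \eqref{eq-slope} with $Y=A$ gives $\mu=2$. Of $\gamma_{AB}$ and $\gamma_{CB}$, one is of this kind and the other is constant, so \eqref{eq-slope} with $Y=B$ gives $\mu=1$. This is a contradiction.

Hence all edges of all partitions are constant. In other words, $v(X)=v(X')$ whenever $\emptyset\ne X\subset X'\ne\I$. It follows that $v$ has a single value $\theta\in[0,1]$ on all nonempty proper subsets of $\I$.

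Finally, let $y$ have largest entry $y(i)=1$ and smallest entry $y(j)=0$. Then $\1_{\{i\}}\le y\le\1_{\I\setminus\{j\}}$, so $g(y)=\theta$ by monotonicity. Scaling and translation give $g=H_\theta$.
\end{proof}

\section{Discussion}\label{sec-disc}

For positively homogeneous reference functions and $d\ge4$, stability on all weakly communicating problems falls into three regimes. Under balanced updates, every reference function is stable \cite{YWS23,WYS24}. Under bounded imbalance, exactly the functions $uH_\theta$ are stable. Under full asynchrony, none is. The protection offered by $uH_\theta$ concerns boundedness only: by Theorem~\ref{thm-3}(i), convergence needs some further restriction on the model, the multiplier $u$, or the schedule.

Three questions remain open. First, the converse uses $d\ge4$ in an essential way. For $d=3$, the median satisfies $\Lambda=1$ identically, and our argument does not decide its stability.

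Second, our characterization ranges over all models with $d$ state-action pairs. If the grouping of pairs into states is prescribed, reference functions that use this grouping may enlarge the stable class.

Third, the destabilizing schedules react to the iterates. The class of reference functions that are stable under every \emph{fixed} vector of update rates contains the functions \eqref{eq-H}, and we do not know whether it is larger.

\section*{Appendix: Proof of Theorem~\ref{thm-3}}

If $f$ is not of the form $uH_\theta$, both parts follow from Theorem~\ref{thm-2}. So let $f=uH_\theta$.

\medskip\noindent\emph{Part (i).}
Let $A=\{1,2\}$ and $B=\I\setminus A$. From $A$ the chain jumps to a uniformly chosen state of $B$. From $B$ it jumps to a uniformly chosen state of $A$ with probability $\kappa$, where $0<\kappa<u/(3+u)$, and otherwise stays put. Let $x^*=(1,-1,0,\dots,0)$, and use the deterministic rewards $r=x^*-Px^*+f(x^*)\1$.

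For small $a$ and $b$, at $x=x^*+a\1_A+b\1_B$ we have $f(x)=f(x^*)+ua$. Hence
\[
h_i(x)=b-(1+u)a\quad(i\in A),\qquad h_i(x)=\kappa(a-b)-ua\quad(i\in B).
\]
For small $c>0$, take the rectangle with corners $(a,b)=(\pm c,\pm(2+u)c)$. Traverse it so that $b$ decreases along $a=c$ and $a$ decreases along $b=-(2+u)c$. By the choice of $\kappa$, this closed path is strict for $h$.

Subdivide the path, repeat it periodically, and use the schedule from the proof of Lemma~\ref{lem-track}. In the tracking estimate there, (R3) served only to bound the accumulated error \eqref{eq-err}. Here the error of a coordinate is reset to $O(\varepsilon)$ whenever the second part of its turn is nonempty. For small $\varepsilon$, this happens in every lap, since otherwise the coordinate would move by only $O(\varepsilon)$ during the lap. The errors thus remain $O(\varepsilon)$, and with positive probability the iterates circle the rectangle forever.

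\medskip\noindent\emph{Part (ii).}
Negating the iterates and rewards of a chain exchanges $\theta$ and $1-\theta$, so we may assume $\theta>0$. Take the deterministic cycle $1\to2\to3\to1$ with zero rewards. Every other state is transient and moves to state $1$ with reward $1$. There is no noise.

Each $h_i$ is strictly decreasing in $x(i)$, and its root is a Lipschitz function of the other coordinates. To \emph{relax} $i$ means to move $x(i)$ to this root. By updating $i$ alone, we can reach any point short of the root with an arbitrarily small sum of squared stepsizes. We first describe a circuit with exact relaxations.

Start with smallest entry $x(1)=m$ and largest entry $x(2)=M$, where $\theta M+(1-\theta)m=0$ and $M-m$ is large.
\begin{enumerate}
\item Relax $3,1,2,3$ in this order. Since $f=0$ throughout, each copies its successor. The first three entries become $(M,m,M)$.
\item Relax the transient states. They rise to $M+\delta_1$, where $\delta_1=1/(1+u\theta)$.
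\item Relax $1$. It falls to $m-\delta_2$, where $\delta_2=u\theta\delta_1/(1+u(1-\theta))>0$.
\item Lower the transient states to $(M+m)/2$. Their drift is negative because $M-m$ is large.
\item Relax $2$. It rises to $M+\delta_3$, where $\delta_3=u(1-\theta)\delta_2/(1+u\theta)$. Now $f=-\delta_3$.
\item If $\theta<1$, raise $x(1)$ until $f=0$. Its drift is positive because $M-m$ is large.
\end{enumerate}
The state again has the initial form. Its span has increased by $\delta_3/(1-\theta)$ if $\theta<1$, and by $\delta_2$ if $\theta=1$.

To avoid exact relaxations, start instead with $\theta M+(1-\theta)m=-\varepsilon$ for a small $\varepsilon>0$, and stop each relaxation $O(\varepsilon)$ short of its root. The errors in one circuit are $O(\varepsilon)$, uniformly in the span. If $\theta<1$, the last move can restore $f=-u\varepsilon$ exactly. If $\theta=1$, the roots for the upward moves of states $1,2,3$ lie above $M=-\varepsilon$, and we stop those moves exactly at $M$.

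In either case the circuit can be repeated forever, adding at least a fixed positive amount to the span each time. In each circuit, every coordinate travels a distance comparable to the span, at a speed of at most a constant times the span. Hence $\sum_n\beta_{n,i}=\infty$ for every $i$. Making the squared stepsizes of the $k$th circuit sum to at most $2^{-k}$ completes the proof. \qed

\end{document}
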